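# The Exponential Price of Decentralization in Time-Varying Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Players of a changing strongly monotone game can track its Nash equilibrium from their own gradients with cumulative squared error $\widetilde O(1+T^{1/3}P_T^{2/3})$, where $P_T$ is the path length of the equilibria. Whether this rate is necessary was left open. We prove that it is, and that in low dimension its only cause is decentralization. Every deterministic decentralized algorithm suffers $\Omega(1+T^{1/3}P_T^{2/3})$, already for two players with a common objective, exact gradients and $O(\log T)$ coordinates each. On the same class, a centralized learner achieves $\widetilde O(1+P_T)$, and so do players who exchange one bit per round. The gap is exponential in the dimension. Even for a fixed equilibrium in dimension $n$, reaching distance $\varepsilon$ takes $\Omega(\min\{\varepsilon^{-2},e^{cn}\})$ rounds without communication, against $O(n\log(1/\varepsilon))$ for a centralized learner. We also determine the optimal dependence on the condition number in smooth games. Finally, with polylogarithmically many players, the lower bound survives private randomization up to logarithmic factors, against an environment that sees only past decisions.

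## 1. Introduction

Strongly monotone games (Rosen, 1965) are the standard example of games in which learning needs no coordination. If every player follows her own gradient, joint play approaches the Nash equilibrium. The classical obstacles to uncoupled learning (Hart & Mas-Colell, 2003; Hart & Mansour, 2010) concern games without this structure.

Decentralized learning also works when the game changes from round to round. Duvocelle et al. (2023) bounded the cumulative squared distance to the moving equilibrium by $O(\sqrt T+T^{2/3}P_T^{1/3})$. Yan, Zhao and Zhou (2023) improved this to $\widetilde O(1+T^{1/3}P_T^{2/3})$ and named a lower bound as a main open direction.

Their rate is familiar from nonparametric regression, where it is the cost of averaging out noise. But the game has no noise. Each gradient is exact and certifies a half-space containing the current equilibrium, and cutting-plane methods use such certificates to converge geometrically. The one thing the players lack is a joint view, since each sees only her own coordinates of the certificate. Behind the open problem there is therefore a more basic question: *how much does it cost to split the gradient among the players?*

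We show that the cost is exponential. Let $n$ be the total dimension.

*(i)* The rate of Yan et al. (2023) is necessary for all deterministic decentralized algorithms once $n\ge C\log T$. Two players suffice, and their memory and computation are unrestricted.

*(ii)* A centralized learner has error $O(n^2(1+P_T)\log^2T)$. At horizon $T=e^{cn}$ and $P_T=1$, the optimal error is thus polynomial in $n$ with communication and exponential without it.

*(iii)* In smooth games with condition number $\kappa$, plain gradient play is optimal among deterministic decentralized algorithms once $n\ge C\log\kappa$.

*(iv)* Private randomization gains at most logarithmic factors when there are $\Theta(\log^6T)$ players, even if each player observes her whole loss function.

To our knowledge, this is the first exponential separation between centralized and decentralized gradient-based learning in monotone games.

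**Table 1.** Tracking error for a fixed gradient bound, monotonicity constant and diameter. Tildes hide factors polynomial in $n$ and $\log T$. In the last row, smoothness replaces the gradient bound.

| Setup | Algorithms | Tracking error | Reference |
|---|---|---|---|
| Non-smooth | Decentralized, deterministic | $\widetilde O(1+T^{1/3}P_T^{2/3})$ | Yan et al. (2023) |
| Non-smooth, $n\ge C\log T$ | Decentralized, deterministic | $\Omega(1+T^{1/3}P_T^{2/3})$ | Theorem 2 |
| Non-smooth, $\Theta(\log^6T)$ players | Decentralized, randomized | $\widetilde\Omega(1+T^{1/3}P_T^{2/3})$ | Theorem 5 |
| Non-smooth | Centralized, or one bit per round | $\widetilde O(1+P_T)$ | Theorem 3 |
| Smooth, $n\ge C\log\kappa$ | Decentralized, deterministic | $\Theta(\min\{T,\kappa^2(1+P_T)\})$ | Theorem 4 |

**Techniques.** We make an exact gradient look like a noisy one to each player. The players' noises are correlated so that they cancel in the direction of the equilibrium. The difficulty is that players can probe the environment and signal to each other through their decisions. For two players we prevent this with a set of candidate equilibria such that every point near the origin is the center of an ellipsoid through all of them. For randomized players we use a duality argument, which shows that the environment can erase signals in distribution without seeing them.

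Section 2 fixes the model. Section 3 presents the separation, Section 4 treats smooth games, and Section 5 treats randomized players. Related work and proofs are in the appendices.

## 2. Problem Setup

### 2.1. Games and Tracking Error

There are $N\ge2$ players with compact convex decision sets $\mathcal X_i\subset\mathbb R^d$. Put $n=Nd$ and $\mathcal X=\prod_i\mathcal X_i$. In round $t\in[T]$, player $i$ has a loss $u_{t,i}:\mathcal X\to\mathbb R$ that is convex in her own decision. She plays $x_{t,i}$ and observes $v_{t,i}(x_t)$, her own gradient at the joint decision $x_t$. At a kink, $v_{t,i}$ is a specified subgradient. Among our constructions, only that of Section 5 has kinks.

Write $v_t=(v_{t,1},\dots,v_{t,N})$. The equilibrium $x_t^\star$ satisfies $\langle v_t(x_t^\star),x-x_t^\star\rangle\ge0$ for all $x\in\mathcal X$. A game has *common interest* if all players share one loss.

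**Assumption 1.** For all $t$ and $x,y\in\mathcal X$, $\langle v_t(x)-v_t(y),x-y\rangle\ge\mu\|x-y\|^2$. The diameter of $\mathcal X$ is at most $D$.

**Assumption 2.** For all $t$ and $x\in\mathcal X$, $\|v_t(x)\|\le G$, where $G\ge2\mu D$.

Strong monotonicity already forces $2G\ge\mu\operatorname{diam}\mathcal X$, so the last condition costs only a constant. We write $R=G/\mu$ and

$$\mathrm{Err}=\sum_{t=1}^T\|x_t-x_t^\star\|^2,\qquad P_T=\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|.$$

Assumption 1 gives the certificate

$$\langle v_t(x_t),x_t-x_t^\star\rangle\ge\mu\|x_t-x_t^\star\|^2. \tag{2.1}$$

### 2.2. Decentralized Algorithms

**Definition 1.** An algorithm is *decentralized* if, given the past, the players draw their decisions independently, each from a distribution determined by her own past decisions and feedback. It is *deterministic* if these distributions are point masses. A *centralized* algorithm chooses $x_t$ from the feedback of all players.

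Rules are Borel and defined for all feedback sequences. They may be designed jointly, with knowledge of $T$, the path budget and all other parameters.

All lower bounds are proved on the cube $\mathcal Q=[-D/(2\sqrt n),D/(2\sqrt n)]^n$, which has diameter $D$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

## 3. An Exponential Separation

### 3.1. Reviewing Known Lower Bounds

Two kinds of lower bound are available, and neither gives a separation.

Statistical lower bounds of order $T^{1/3}P_T^{2/3}$ (Donoho & Johnstone, 1998; Baby & Wang, 2019) hide a slow signal in independent noise. If that noise is put into the losses, the exact minimizers follow it, and their path length becomes linear in $T$.

Resisting oracles (Nemirovski & Yudin, 1983; Guille-Escuret et al., 2022) give exact answers but spend one dimension per round, so they last about $n$ rounds. They also apply to centralized learners, and hence cannot last much longer. We need an obstacle that lasts $e^{cn}$ rounds and disappears when feedback is pooled.

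### 3.2. Turning Exact Gradients into Noise

Divide the players into two teams, each holding at least $n/3$ coordinates. Superscripts $j=1,2$ denote the teams' parts of a vector. We allow free communication inside each team.

Let $\theta$ be the equilibrium and $e=x_t-\theta$. Suppose the teams receive Gaussian noises $W^1$ and $W^2$. Inequality (2.1) involves them only through $\langle W^1,e^1\rangle+\langle W^2,e^2\rangle$. The two terms can be coupled to cancel if their variances agree. Dividing $W^j$ by $\|e^j\|$ would achieve this, but would reveal the distance to the equilibrium. We must equalize the variances *without using $\theta$*.

Identify $\mathbb R^2$ with $\mathbb C$. For $p\ge2k$, define the set of unit vectors

$$\Theta=\{k^{-1/2}(\omega_1,\dots,\omega_k,0,\dots,0):\ \omega_1^3=\dots=\omega_k^3=1\}\subset\mathbb R^p .$$

**Lemma 1.** *For every $x\in\mathbb R^p$ with $\|x\|\le1/8$ there is a matrix $M_x\in\mathbb R^{2k\times p}$, Borel in $x$, such that $\|M_x\|\le2$ and*

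$$\|M_x(x-\theta)\|=1\quad\text{for all }\theta\in\Theta .$$

A team that plays near the origin receives the noise $M_x^\top W$ and a faint signal. A team that plays farther out is pushed back toward the origin, which tells it nothing. This push is a valid answer unless the team has guessed a direction correlated with its part of $\theta$, and that is exponentially unlikely.

**Lemma 2.** *Let $n\ge C\log(2m)$, $0<r\le D/6$ and $\gamma=10^{-4}/\sqrt m$. Suppose each team chooses $x_t^j$ as a deterministic function of vectors $h_1^j,\dots,h_{t-1}^j$. Then there are $\theta\in\mathcal Q$ with $\|\theta\|=\sqrt2\,r$, and $h_1,\dots,h_m\in\mathbb R^n$ of norm at most one, such that for all $t\le m$ and $j=1,2$,*

$$\|x_t^j-\theta^j\|\ge r/2,\qquad \langle h_t,x_t-\theta\rangle\ge\gamma\|x_t-\theta\|.$$

Because the game may change, each of these answers can be realized by a game of its own.

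**Lemma 3.** *Take $n,m,r,\gamma$ as in Lemma 2, a deterministic decentralized algorithm, and any past history. The next $m$ games can be chosen to satisfy Assumption 1, to share one equilibrium $\theta$ of norm $\sqrt2\,r$, and to force $\|x_t-\theta\|^2\ge r^2/2$ in all $m$ rounds. They can be of either of two kinds:*

*(a) common interest games in which $\|v_t\|\le\mu D+5\mu r/\gamma$ and $v_t$ is $\mu(1+25/\gamma^2)$-Lipschitz;*

*(b) quadratic zero-sum games between the teams in which $v_t$ is $\mu(1+40/\gamma)$-Lipschitz.*

The three lemmas are proved in Appendices B.1–B.3.

### 3.3. Forcing a Polynomial Tracking Error

One epoch of Lemma 3 already gives a separation.

**Theorem 1 (Fixed Equilibrium).** *Let $n\ge C\log(2T)$. For every deterministic decentralized algorithm there are common interest games on $\mathcal Q$, satisfying Assumptions 1 and 2 and sharing one equilibrium $x^\star$, such that*

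$$\min_{t\le T}\|x_t-x^\star\|\ge c\min\{D,R/\sqrt T\}.$$

For $\varepsilon<cD$, coming within distance $\varepsilon$ even once therefore takes $\Omega(\min\{R^2/\varepsilon^2,e^{cn}\})$ rounds. The first term is the usual complexity of gradient play.

The centralized center-of-gravity method needs only $O(n\log(RD/\varepsilon^2))$ rounds. Each of its cuts removes a constant fraction of the remaining volume (Nemirovski & Yudin, 1983). By (2.1), a cut made at distance at least $\varepsilon$ from $x^\star$ keeps all of $\mathcal X$ within $\varepsilon^2/R$ of $x^\star$. That set has relative volume at least $(\varepsilon^2/RD)^n$.

Concatenating epochs gives the main theorem.

**Theorem 2 (Main Result).** *Let $N\ge2$, $n\ge C\log(2T)$ and $0\le P\le DT$. For every deterministic decentralized algorithm there is a sequence of common interest games on $\mathcal Q$, satisfying Assumptions 1 and 2 and $P_T\le P$, on which*

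$$\mathrm{Err}\ \ge\ c\min\big\{D^2T,\ R^2+R^{4/3}T^{1/3}P^{2/3}\big\}.$$

Both proofs are in Appendix B.4. For fixed $G,\mu,D$ and $n=\Theta(\log T)$, Theorem 2 matches Theorem 2 of Yan et al. (2023) up to logarithmic factors. The same lower bound, multiplied by $\mu/2$, holds for their utility tracking error, because the common loss is $\mu$-strongly convex.

**Remark 1.** Since the algorithm is deterministic, the hard sequence can be fixed before play starts. The theorem covers every deterministic optimizer that updates two balanced groups of coordinates from their own gradient histories. Examples are diagonal AdaGrad, Adam and block-diagonal online Newton methods.

### 3.4. Removing the Obstacle by Communication

We now show that a learner with the whole gradient can also handle unknown drift at the cutting-plane rate.

Let $\mathcal Y\subset\mathcal X$ be a $D/T$-net of size at most $(3T)^n$. A *bettor* is a triple $\alpha=(y,\varepsilon,\tau)$, with a location $y\in\mathcal Y$, a scale $\varepsilon\in\{2^{-l}D:0\le l\le\log_2T\}$ and a starting time $\tau\in[T]$. Put $\phi(z)=\min\{1,\max\{0,z-1\}\}$.

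> **Algorithm 1: Centerpoint betting**
>
> Give each bettor capital $w_\alpha=1$. For $t=1,\dots,T$:
>
> 1. For $x\in\mathcal X$, define the stake $s_\alpha(x)=w_\alpha\mathbf 1[t\ge\tau]\,\phi(\|x-y\|/\varepsilon)$.
> 2. Play a point $x_t\in\mathcal X$ such that, for every $g\in\mathbb R^n$, the bettors with $\langle g,x_t-y\rangle>0$ hold at most a fraction $n/(n+1)$ of $\sum_\alpha s_\alpha(x_t)$.
> 3. Receive $g_t$ with $\|g_t-v_t(x_t)\|\le G/T$.
> 4. Each bettor with $\langle g_t,x_t-y\rangle>0$ gains $s_\alpha(x_t)/n$. Every other bettor loses $s_\alpha(x_t)$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 is well defined and guarantees, on every sequence of games,*

$$\mathrm{Err}\le Cn^2R(D+P_T)\log^2(2T).$$

*Players who each broadcast one bit per round achieve this bound with an extra factor $O(d\log(2nT))$.*

The proof is in Appendix B.5. The algorithm uses neither $\mu$ nor $P_T$. It is not computationally efficient, and serves to compare the two information structures. Theorems 2 and 3 immediately give the following.

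**Corollary 1.** *Fix $G,\mu,D$, let $P_T\le1$, and take two players with $d=\lceil C\log(2T)\rceil$. Deterministic decentralized algorithms have worst-case error $\Omega(T^{1/3})$. A centralized learner achieves $O(\log^4T)$, and one bit per player per round suffices for $O(\log^5T)$.*

Taking $T=e^{cn}$ in Theorem 2 also constrains guarantees that hold for all horizons. A deterministic decentralized bound $K(n)\,T^a(1+P_T)$ with fixed $a<1/3$ must have $K(n)=e^{\Omega(n)}$.

## 4. Optimal Rates in Smooth Games

We now replace Assumption 2 by smoothness.

**Assumption 3.** Every $v_t$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

**Theorem 4.** *Let $\kappa\ge C$ and $n\ge C\log\kappa$. Over sequences of games on $\mathcal Q$ satisfying Assumptions 1 and 3 and $P_T\le P$, the minimax error of deterministic decentralized algorithms is*

$$\Theta\big(\min\{D^2T,\ \chi D(D+P)\}\big),$$

*where $\chi=\kappa^2$ for general games and $\chi=\kappa$ for common interest games. The constants are absolute, and $T$ is arbitrary.*

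The upper bound is the standard contraction argument for constant-step gradient play (compare Mokhtari et al., 2016). It needs no gradient-variation term. Our contribution is the matching lower bound in logarithmic dimension. It shows that optimism, momentum and local preconditioning cannot improve the worst case over this class, even for two-player quadratic zero-sum games. The proof is in Appendix C.

## 5. Lower Bounds for Randomized Players

The construction above relies on predicting $x_t$. Against randomized players, we use the usual adaptive environment of online learning. It knows the algorithm and the past, but commits to the whole game of round $t$ before $x_t$ is drawn.

We generate the noise as $A(x-\theta)$ for a random skew-symmetric matrix $A$, suitably clipped. This is orthogonal to $x-\theta$ for all $x$ at once. It opens a channel, however, because the variance seen by one team depends on the other teams' distances from the equilibrium. The environment knows only the distributions of those distances. We show that this is enough: it can randomize the block sizes of $A$ so that every team's noise has almost exactly one prescribed law.

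**Theorem 5.** *Let $d=1$, $N\ge C\log^6(2T)$, $\bar R=R/\sqrt N$ and $0\le P\le\bar RT$. For every decentralized algorithm there is an adaptive environment on $\mathcal Q$ that always satisfies Assumptions 1 and 2 and $P_T\le P$, and for which*

$$\mathbb E[\mathrm{Err}]\ \ge\ c\min\big\{D^2T,\ \bar R^2+\bar R^{4/3}T^{1/3}P^{2/3}\big\}.$$

*This remains true if player $i$ observes the entire function $u_{t,i}(\cdot\,,x_{t,-i})$ after each round.*

The proof is in Appendix D. For fixed $G,\mu,D$, $N=\Theta(\log^6T)$ and $P=1$, the bound is $\Omega(T^{1/3}/\log^4T)$. Theorem 3 gives polylogarithmic error against every such environment.

## 6. Conclusion and Future Directions

The rate $T^{1/3}P_T^{2/3}$ is optimal for decentralized tracking, although the feedback is exact. In logarithmic dimension it measures the cost of not sharing gradients, and that cost is exponential.

Several regimes are outside our results. We do not determine the non-smooth rate at horizons far beyond $e^{cn}$. Theorem 5 does not cover a constant number of randomized players, shared random bits, or an environment that ignores past decisions. Our hard games also change in every round, so the price of decentralization in a single fixed game is a separate question.

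## A. Related Work

**Comparison with lower bounds in games.** Hart and Mansour (2010) obtain exponential lower bounds from the communication complexity of general finite games. Our games need little communication, as Theorem 3 shows. The obstacle is that play itself cannot carry it. Luo et al. (2026) bound the communication rounds of gradient methods for fixed saddle problems by confining iterates to subspaces. We place no span restriction on the players.

**Comparison with cutting-plane results.** For a fixed target $\theta$ in the unit ball, the cutting-plane game of Gollapudi et al. (2021) charges $\sum_t\langle h_t,x_t-\theta\rangle$. Cai et al. (2026) achieve total loss $O(n)$ efficiently, and Gupta et al. (2026) achieve the optimal $O(\sqrt n)$. Lemma 2 shows that splitting the answers, of norm at most one, between two deterministic parties forces loss $\Omega(\sqrt m)$ in $m\le e^{cn}$ rounds.

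The closest lower bounds are those of Guille-Escuret et al. (2022) and Blanchard (2024). The former prove that gradient descent is optimal under (2.1) and an upper error bound, for fewer than $n$ rounds. They also use the fact that each answer can be realized separately, as we do in Lemma 3. The latter shows that gradient descent is nearly optimal for feasibility problems with small memory. We restrict information instead of memory.

**Origins of the tools.** Correlated outputs whose marginals carry no message are the non-signalling boxes of Popescu and Rohrlich (1994). Our treatment of distant decisions is in the spirit of the wall function of Bubeck et al. (2019). Concatenating hard epochs follows Besbes et al. (2015). Duality between close mixtures and polynomial approximation is used by Lepski et al. (1999). Algorithm 1 combines centerpoint cuts with specialists (Freund et al., 1997). Pooling tests at all scales into one vote also appears in work of Dewasurendra, described by Gupta et al. (2026, Section 1).

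## B. Analysis for Section 3

We use Hoeffding's inequality, the Chernoff bound $\Pr[\chi_p^2>2p]\le(2/e)^{p/2}$, and Lemma 4 in Appendix B.6.

### B.1. Proof of Lemma 1

For $\zeta\in\mathbb C$ with $|\zeta|\le1/4$, define

$$b=\frac{2\bar\zeta+4\zeta^2}{1-4|\zeta|^2},\qquad Q_\zeta(z)=|z|^2+\operatorname{Re}(\bar bz^2).$$

Then $|b|\le2|\zeta|/(1-2|\zeta|)\le1$. So $Q_\zeta$ is a real quadratic form with $0\le Q_\zeta(z)\le2|z|^2$. Substitution gives $b-2\bar b\zeta=2\bar\zeta$.

If $\omega^3=1$, then $\omega^2=\bar\omega$, and hence $\operatorname{Re}(\bar b\omega^2)=\operatorname{Re}(b\omega)$. Therefore

$$Q_\zeta(\zeta-\omega)=1+Q_\zeta(\zeta)+\operatorname{Re}\big((b-2\bar b\zeta-2\bar\zeta)\omega\big)=1+Q_\zeta(\zeta). \tag{B.1}$$

Write $z_1,\dots,z_k\in\mathbb C$ for the first $k$ coordinate pairs of $z\in\mathbb R^p$, and put $\zeta_l=\sqrt k\,x_l$. Since $\sum_l|\zeta_l|^2\le k/64$, the set $J=\{l:|\zeta_l|\le1/4\}$ has at least $3k/4$ elements. Let $Q(z)=\sum_{l\in J}Q_{\zeta_l}(z_l)$. By (B.1), for every $\theta\in\Theta$,

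$$Q(x-\theta)=\frac1k\sum_{l\in J}\big(1+Q_{\zeta_l}(\zeta_l)\big)=:\beta\ge\frac34 .$$

The number $\beta$ does not depend on $\theta$, and $0\le Q(z)/\beta\le\frac83\|z\|^2$. Take $M_x$ to be the projection onto the first $2k$ coordinates, followed by the square root of the form $Q/\beta$. ∎

### B.2. Proof of Lemma 2

Let $k=\lfloor n/6\rfloor\ge n/9$ and $\delta=1/(32\sqrt m)$. We choose $\theta^j\in r\Theta$. Its coordinates are at most $r/\sqrt k\le D/(2\sqrt n)$ in absolute value, so $\theta\in\mathcal Q$. After rescaling decisions, assume $r=1$. We give a random construction that succeeds with positive probability.

**Construction.** Draw $\theta^1$ and $\theta^2$ independently and uniformly from the teams' copies of $\Theta$. In round $t$, put $e_t^j=x_t^j-\theta^j$. Call team $j$ *near* if $\|x_t^j\|\le1/8$, and *far* otherwise. Define a unit vector $\nu_t^j$ to be $M_{x_t^j}e_t^j$ for a near team, and a fixed unit vector of $\mathbb R^{2k}$ for a far team.

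Draw fresh independent $Z_t\sim\mathcal N(0,1)$ and $U_t^1,U_t^2\sim\mathcal N(0,I_{2k})$, and set

$$W_t^j=(-1)^jZ_t\nu_t^j+\big(I-\nu_t^j\nu_t^{j\top}\big)U_t^j,\qquad O_t^j=\delta\nu_t^j+W_t^j/\sqrt k .$$

The answer is $h_t=\tilde h_t/102$, where

$$\tilde h_t^j=\begin{cases}M_{x_t^j}^\top O_t^j&\text{if team $j$ is near},\\ 72\,x_t^j/\|x_t^j\|&\text{if team $j$ is far}.\end{cases}$$

**What one team learns.** Given $\theta$ and the entire past, $W_t^j$ is standard Gaussian. The decision $x_t^j$ is a function of $O^j_{<t}$, and $\nu_t^j$ is a function of $(\theta^j,O^j_{<t})$. Thus the marginal process $(\theta^j,O_1^j,\dots,O_m^j)$ satisfies Lemma 4 with $\beta=k\delta^2$.

Let $E_j$ be the event that $\langle x_t^j,\theta^j\rangle>\|x_t^j\|/16$ for some $t\le m$. Under the reference law $\mathbb Q$ of Lemma 4, the decisions are independent of $\theta^j$. The $k$ blocks of $\theta^j$ are independent, centered and of norm $k^{-1/2}$. Hoeffding's inequality therefore gives $\mathbb Q(E_j)\le me^{-k/512}$, and so

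$$\mathbb P(E_j)\le e^{k/2048}\sqrt{me^{-k/512}}=\sqrt m\,e^{-k/2048}.$$

Also, $\|W_t^j\|\le2\sqrt k$ for all $t$ and $j$, except with probability $2m(2/e)^k$. Since $n\ge C\log(2m)$, these failure probabilities sum to less than one. Fix an outcome in which no failure occurs.

**Validity of the answers.** We drop the index $t$. We have $|Z|\le\|W^j\|\le2\sqrt k$ and

$$\|e^j\|^2\ge\|x^j\|^2-\|x^j\|/8+1\ge255/256 .$$

This proves the distance claim.

For a near team, $\|\tilde h^j\|\le2(\delta+2)\le72$, $\|e^j\|\le9/8$, and

$$\langle\tilde h^j,e^j\rangle=\langle O^j,\nu^j\rangle=\delta+(-1)^jZ/\sqrt k .$$

For a far team, $\|e^j\|\le9\|x^j\|$, and

$$\langle\tilde h^j,e^j\rangle\ge72\big(\|x^j\|-\tfrac1{16}\big)\ge36\|x^j\|\ge4\|e^j\|\ge\|e^j\|+2 .$$

In both cases,

$$\langle\tilde h^j,e^j\rangle\ge\tfrac\delta2\|e^j\|+(-1)^jZ/\sqrt k .$$

Adding over the teams cancels $Z$ and gives $\langle\tilde h,e\rangle\ge\frac\delta2\|e\|$. Finally, $\|\tilde h\|\le72\sqrt2<102$ and $\delta/204\ge\gamma$. ∎

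### B.3. Proof of Lemma 3

Let $\lambda=4\mu r/\gamma$. Continue the algorithm from the given history with feedback $\mu x_t+\lambda h_t$. Each team's decision is then a function of its own parts of $h_1,\dots,h_{t-1}$, so Lemma 2 supplies $\theta$ and $h_1,\dots,h_m$. Its distance claim gives $\|x_t-\theta\|^2\ge r^2/2$.

Fix $t$, and put $e=x_t-\theta$, $a=\lambda h_t+\mu\theta$ and $s=\langle a,e\rangle$. Then

$$\|a\|\le5\mu r/\gamma,\qquad s\ge(4-\sqrt2)\mu r\|e\|\ge\mu r^2 .$$

The prescribed feedback equals $\mu e+a$. It remains to build a game with $v_t(\theta)=0$ and $v_t(x_t)=\mu e+a$.

**(a)** Let $H$ be the Huber function with $H(0)=0$ and $H'(z)=\max\{-1,\min\{1,z/s\}\}$. Give all players the loss

$$u_t(x)=\tfrac\mu2\|x-\theta\|^2+H(\langle a,x-\theta\rangle).$$

It is $\mu$-strongly convex and has the two required gradients. Its gradient has norm at most $\mu D+\|a\|$ and Lipschitz constant at most $\mu+\|a\|^2/s\le\mu(1+25/\gamma^2)$.

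**(b)** Put $\beta=s/\|e\|^2\in[0,10\mu/\gamma]$ and $\xi=a-\beta e$. Then $\xi\perp e$ and $\|\xi\|\le\|a\|$. Define

$$B=\frac{\xi^1(e^2)^\top}{\|e^2\|^2}-\frac{e^1(\xi^2)^\top}{\|e^1\|^2}-\frac{\langle\xi^1,e^1\rangle\,e^1(e^2)^\top}{\|e^1\|^2\|e^2\|^2}.$$

Using $\xi\perp e$, we get $Be^2=\xi^1$ and $B^\top e^1=-\xi^2$. Each of the three terms has norm at most $2\|a\|/r$, so $\|B\|\le30\mu/\gamma$. Give the members of team 1 the loss

$$f(x)=\tfrac{\mu+\beta}2\big(\|x^1-\theta^1\|^2-\|x^2-\theta^2\|^2\big)+(x^1-\theta^1)^\top B(x^2-\theta^2),$$

and the members of team 2 the loss $-f$. The linear part of $v_t$ is $(\mu+\beta)I$ plus a skew-symmetric matrix of norm $\|B\|$. Moreover $v_t(\theta)=0$ and $v_t(x_t)=(\mu+\beta)e+\xi=\mu e+a$. ∎

### B.4. Proofs of Theorems 1 and 2

For an epoch length $m\le T$, use Lemma 3(a) with $r=\min\{D/6,\gamma R/10\}$. Then $\|v_t\|\le\mu D+G/2\le G$. Taking $m=T$ proves Theorem 1.

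For Theorem 2, take $m=\min\{T,\lceil(RT/P)^{2/3}\rceil\}$, with $m=T$ if $P=0$. Play $J=\lfloor T/m\rfloor$ epochs, and repeat the last game in any remaining rounds.

If $m=T$, then $P_T=0$. Otherwise consecutive equilibria are within $3r$ of each other, so

$$P_T\le3rJ\le RT/m^{3/2}\le P .$$

Since $Jm\ge T/2$,

$$\mathrm{Err}\ge Tr^2/4\ge c\min\{D^2T,\ R^2T/m\}.$$

Finally, $P\le RT$ implies $m\le2(RT/P)^{2/3}$. Hence $R^2T/m\ge\max\{R^2,\frac12R^{4/3}T^{1/3}P^{2/3}\}$. ∎

### B.5. Proof of Theorem 3

**The decision exists.** For $x\in\mathcal X$, let $\mathcal C(x)$ be the set of $z\in\mathcal X$ such that

$$\sum_\alpha s_\alpha(x)\,\mathbf 1[\langle g,z-y_\alpha\rangle>0]\le\frac n{n+1}\sum_\alpha s_\alpha(x)\quad\text{for all }g .$$

The centerpoint theorem (Rado, 1946) states that a finitely supported measure on $\mathbb R^n$ has a point in the convex hull of its support such that every closed half-space containing that point has at least a $1/(n+1)$ share of the mass. So $\mathcal C(x)$ is nonempty. If all stakes vanish, it is all of $\mathcal X$.

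For each $g$, the left side is a nondecreasing function of $\langle g,z\rangle$, so $\mathcal C(x)$ is convex. The left side is also lower semicontinuous in $(x,z)$, so $\mathcal C$ has a closed graph. Kakutani's fixed-point theorem gives $x_t\in\mathcal C(x_t)$.

**Capital is bounded.** The winners' stakes total at most $n$ times the losers' stakes, so total capital never increases. Capitals stay nonnegative. Each is therefore at most the number $K$ of bettors, and $\log K=O(n\log(2T))$.

**Counting errors at one scale.** Let $\varepsilon_0=4\sqrt{RD/T}$. Fix a scale $\varepsilon\ge\varepsilon_0$ and put $\rho=\varepsilon^2/(16R)$. Then $D/T\le\rho\le\varepsilon/32$.

Greedily partition $[T]$ into at most $1+P_T/\rho$ intervals, on each of which $x_t^\star$ stays within $\rho$ of its first value. For an interval starting at $\tau$, choose $y\in\mathcal Y$ with $\|y-x_t^\star\|\le2\rho$ throughout the interval. Consider the bettor $(y,\varepsilon,\tau)$.

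If its stake is positive in a round of this interval, then $\|x_t-y\|>\varepsilon$, and so $\|x_t-x_t^\star\|\ge\varepsilon/2$. By (2.1),

$$\langle g_t,x_t-y\rangle\ge\mu\varepsilon^2/4-2G\rho-GD/T\ge\mu\varepsilon^2/16>0 .$$

Thus the bettor enters the interval with capital one and never loses during it. Whenever $\|x_t-x_t^\star\|\ge3\varepsilon$, it stakes everything and its capital grows by the factor $1+1/n$. This can happen at most $2n\log K$ times in the interval.

**Summing the scales.** Rounds with $\|x_t-x_t^\star\|\in[3\varepsilon,6\varepsilon)$ contribute at most

$$36\varepsilon^2(1+P_T/\rho)\cdot2n\log K=72n(\varepsilon^2+16RP_T)\log K .$$

The $O(\log(2T))$ dyadic scales $\varepsilon\ge\varepsilon_0$ cover all distances of at least $6\varepsilon_0$. The other rounds contribute at most $36\varepsilon_0^2T=576RD$. Summation proves the first claim.

**One bit per round.** Use phases of $\ell=O(d\log(2nT))$ rounds and hold the decision fixed in each phase. Each player broadcasts her first gradient of the phase, rounded coordinatewise to accuracy $G/(T\sqrt n)$. All players then perform the same step of Algorithm 1.

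The first claim bounds the total error $E$ in the first rounds of the phases. By the triangle inequality, the error in all rounds is at most $2\ell E+2\ell DP_T$. ∎

### B.6. A Useful Lemma

**Lemma 4.** *Let $\theta$ be random. In each of $m$ rounds, suppose auxiliary data are drawn from a law that depends only on the record so far. Then $O_t\sim\mathcal N(a_t,\sigma_t^2I)$ is drawn, and both are added to the record. Here $\sigma_t$ is a function of the record and the auxiliary data, $a_t$ may also depend on $\theta$, and $\|a_t\|^2\le\beta\sigma_t^2$. Let $\mathbb P$ be the joint law of $\theta$ and the record, and let $\mathbb Q$ be the law obtained by setting every $a_t=0$. Then the record is independent of $\theta$ under $\mathbb Q$, and for every event $E$,*

$$\mathbb P(E)\le e^{m\beta/2}\sqrt{\mathbb Q(E)} .$$

*Proof.* Independence is immediate. The density $d\mathbb P/d\mathbb Q$ is a product of $m$ Gaussian likelihood ratios. Under $\mathbb Q$, each has conditional second moment $\exp(\|a_t\|^2/\sigma_t^2)\le e^\beta$. Apply the Cauchy–Schwarz inequality. ∎

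## C. Analysis for Section 4

**Upper bound.** Let each player run projected gradient descent with step $\eta$. For general games, take $\eta=\mu/L^2$. Expanding the square shows that $x\mapsto x-\eta v_t(x)$ has Lipschitz constant $\sqrt{1-\kappa^{-2}}$.

For common interest games, take $\eta=1/L$. The Jacobian of this map is almost everywhere symmetric with spectrum in $[0,1-1/\kappa]$, so its Lipschitz constant is at most $1-1/\kappa$.

In both cases the projected map fixes $x_t^\star$. Therefore

$$\|x_{t+1}-x_{t+1}^\star\|\le\Big(1-\frac1{2\chi}\Big)\|x_t-x_t^\star\|+\|x_{t+1}^\star-x_t^\star\| .$$

Summing gives $\sum_t\|x_t-x_t^\star\|\le2\chi(D+P)$. Each distance is at most $D$, so $\mathrm{Err}\le\min\{D^2T,2\chi D(D+P)\}$.

**Lower bound.** Take $r=D/6$ and $m=\min\{T,\lfloor10^{-12}\chi\rfloor\}$. The hypotheses ensure that $m\ge1$ and that Lemma 3 applies. Use its part (a) when $\chi=\kappa$ and its part (b) when $\chi=\kappa^2$. In either case the Lipschitz constant is at most $\mu(1+\kappa/2)\le L$.

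Play $J=\min\{\lfloor T/m\rfloor,1+\lfloor P/D\rfloor\}$ epochs and then repeat the last game. The path length is at most $3r(J-1)\le P$, and

$$\mathrm{Err}\ge JmD^2/72\ge c\min\{D^2T,\ \chi D(D+P)\}.\qquad∎$$

## D. Analysis for Section 5

Set $k=\lfloor(10^{-8}N)^{1/6}\rfloor$ and $q=\lfloor N/k\rfloor$. Then

$$q\ge10^8k^5,\qquad N/2\le qk\le N\le10^{10}k^6 .$$

By increasing the constant in Theorem 5, we can make $k/\log(2T)$ as large as we wish. Form $q$ teams of $k$ players, again indexed by superscripts. Any remaining player gets the loss $\mu x_i^2/2$ and is ignored below.

### D.1. Erasing Signals in Distribution

Let $I=[7/8,9/8]$, $s=1/(288k^2)$ and $\mathcal W=I\cap s\mathbb Z$. Let $V=1+\frac18\cos\Phi$, with $\Phi$ uniform on the circle.

**Lemma 5.** *For every real polynomial $p$ of degree at most $k$, there is $w\in\mathcal W$ such that $[w-s,w+s]\subset I$ and $p\le\mathbb Ep(V)$ on $[w-s,w+s]$.*

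*Proof.* The function $g(\varphi)=p(1+\frac18\cos\varphi)-\mathbb Ep(V)$ is a trigonometric polynomial of degree at most $k$ with mean zero. We may assume $g\not\equiv0$. The $L^1$ Bernstein inequality (Zygmund, 1959, Chapter X) states that $\|g'\|_1\le k\|g\|_1$.

Let $\ell$ be the length of the longest arc of $\{g<0\}$. On each such arc, $g$ vanishes at both ends, so $|g|$ is at most half the integral of $|g'|$ over the arc. Hence

$$\tfrac12\|g\|_1=\int_{g<0}|g|\le\tfrac\ell2\|g'\|_1\le\tfrac{\ell k}2\|g\|_1 ,$$

and $\ell\ge1/k$. The longest arc contains a subarc of length $1/(2k)$ on which cosine is monotone. There cosine changes by at least $1-\cos(1/(2k))\ge1/(9k^2)$.

So $p\le\mathbb Ep(V)$ on a subinterval of $I$ of length $1/(72k^2)=4s$. This subinterval contains the required window. ∎

**Lemma 6.** *Let $Y_1,\dots,Y_q\in[0,4]$ be independent, with $\mathbb EY_j\ge1/2$. For $w\in\mathcal W^q$, put*

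$$S(w)=\sum_lw_l\,\mathbb EY_l,\qquad V_j(w)=\frac{w_j}{S(w)}\sum_{l\ne j}w_lY_l .$$

*There is a distribution $\pi$ on $\mathcal W^q$ with the following property. If $w\sim\pi$, $Z\sim\mathcal N(0,I_k)$, $V$ and $(Y_l)$ are independent, then for every $j$ the laws of $\sqrt{V_j(w)}\,Z$ and $\sqrt V\,Z$ are within total variation $\eta=q\,3^{1-k}$.*

*Proof.* **Concentration.** Fix $w$. Since $S(w)\ge7q/16$,

$$|V_j(w)-w_j|\le\frac3q\Big(\Big|\sum_lw_l(Y_l-\mathbb EY_l)\Big|+\frac92\Big).$$

We have $q\ge27/s$ and $w_lY_l\in[0,9/2]$. Hoeffding's inequality at deviation $sq/6$ gives

$$\Pr[\,|V_j(w)-w_j|>s\,]\le2e^{-s^2q/400}\le3^{-k}. \tag{D.1}$$

**Defeating a fixed family of tests.** Let $f_1,\dots,f_q:\mathbb R^k\to[0,1]$ be measurable, and put $F_j(z)=\mathbb Ef_j(\sqrt z\,Z)$ for $z\ge0$. The formula

$$F_j(z)=\int f_j(\xi)\,(2\pi z)^{-k/2}e^{-\|\xi\|^2/(2z)}\,d\xi$$

extends $F_j$ holomorphically to $\operatorname{Re}z>0$, with $|F_j(z)|\le(|z|/\operatorname{Re}z)^{k/2}$. On the circle $|z-1|=1/2$, this is at most $(4/3)^{k/4}$.

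Let $p_j$ be the Taylor polynomial of $F_j$ at $1$ of degree $k$. By Cauchy's estimate,

$$\sup_I|F_j-p_j|\le(4/3)^{k/4}\sum_{l>k}4^{-l}\le3^{-k}.$$

Choose $w_j$ by applying Lemma 5 to $p_j$. Then $F_j\le\mathbb EF_j(V)+2\cdot3^{-k}$ on $[w_j-s,w_j+s]$. Together with (D.1), this shows that the resulting $w$ satisfies

$$\Psi(w,f):=\sum_j\big(\mathbb EF_j(V_j(w))-\mathbb EF_j(V)\big)\le\eta .$$

**Defeating all tests at once.** As $f$ varies, the vectors $(\Psi(w,f))_{w\in\mathcal W^q}$ form a convex set in a finite-dimensional space. We have shown that this set misses the open orthant where all coordinates exceed $\eta$.

A separating functional must be nonnegative. After normalization it is a distribution $\pi$ with $\mathbb E_{w\sim\pi}\Psi(w,f)\le\eta$ for every $f$. Take $f_j$ to be an arbitrary indicator function and the other tests to be zero. ∎

### D.2. The Hard Games

For an epoch length $m\le T$, set

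$$\delta=\frac1{4\sqrt m},\qquad \rho=\min\Big\{\frac D{2\sqrt N},\frac{\delta R}{14N}\Big\},\qquad \sigma=\frac{\mu\rho}\delta,\qquad K=7\sqrt N .$$

Let $\omega\in\{\pm1\}^{qk}$. Let $A$ be skew-symmetric, with every row of $\ell_1$ norm at most $3\sqrt N$. For a decision $x$, let $y$ be $x/\rho$ clipped coordinatewise to $[-1,1]$, and put

$$z=x-\rho y,\qquad b=A(y-\omega)-\delta\omega .$$

Then $|b_i|\le K$, and $b_i$ does not depend on $x_i$. Player $i$ has the loss

$$u_i(x)=\tfrac\mu2x_i^2+\sigma\big(\rho\,b_iy_i+K|z_i|\big).$$

It is convex in $x_i$. Its subgradient is $v_i=\mu x_i+\sigma h_i$, where $h_i=b_i$ if $|x_i|\le\rho$, and $h_i=K\operatorname{sign}(x_i)$ otherwise. The single number $b_i$ determines the whole function $u_i(\cdot,x_{-i})$.

For two decisions $x$ and $x'$,

$$\langle h-h',x-x'\rangle=\rho\langle b-b',y-y'\rangle+\rho\big\langle(h-b)-(h'-b'),\,y-y'\big\rangle+\langle h-h',z-z'\rangle .$$

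The first term vanishes by skew-symmetry. The second is nonnegative because $h_i-b_i$ lies in the normal cone of $[-1,1]$ at $y_i$. The third is nonnegative because $h_i\in K\,\partial|z_i|$. Thus $v$ is $\mu$-strongly monotone.

Finally, $\|v\|\le\mu D+7\sigma N\le G$, and $v(\rho\omega)=\mu\rho\omega-\sigma\delta\omega=0$. So the game satisfies Assumptions 1 and 2, and its equilibrium is $\rho\omega\in\mathcal Q$.

### D.3. Proof of Theorem 5

**The environment.** Condition on the history before an epoch and draw a fresh uniform $\omega$. Let $\bar y_t^j$ be the conditional mean of $y_t^j$ given the past. It is a function of team $j$'s own record. Let $\tau$ be the first round of the epoch in which

$$\|\bar y_t^j-\omega^j\|^2<k/2 \tag{D.2}$$

for some $j$, with $\tau=\infty$ if there is none. From round $\tau$ on, use $A=0$.

For $t<\tau$, put $Y_j=\|y_t^j-\omega^j\|^2/k$. Given the past and $\omega$, these variables are independent and lie in $[0,4]$. By Jensen's inequality their means are at least $1/2$. The environment knows their laws.

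It draws $w$ from a distribution satisfying Lemma 6 with error $2\eta$. Taking the first such distribution in an enumeration of the rational ones makes this choice measurable.

It also draws a skew-symmetric matrix $\Gamma$ whose diagonal $k\times k$ blocks vanish and whose other entries above the diagonal are independent standard Gaussians. It sets the blocks of $A$ to

$$A^{jl}=\sqrt{\frac{w_jw_l}{kS(w)}}\;\Gamma^{jl}.$$

Each prefactor is at most $2/\sqrt{qk}$. If all rows of $\Gamma$ have squared norm at most $2qk$, the rows of $A$ have $\ell_1$ norm at most $\sqrt{8qk}\le3\sqrt N$. Otherwise, which has probability at most $N(2/e)^{N/4}$, the environment uses $A=0$. None of these choices uses $x_t$.

**What one team learns.** Before this truncation, and given $x_t$ and $w$, the vector $b_t^j+\delta\omega^j$ has law $\mathcal N(0,V_j(w)I_k)$. The variable $V_j(w)$ involves only $w$ and the other teams' decisions. Hence, given the past, $\omega$ and $x_t^j$, the law of $b_t^j$ is within total variation

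$$\eta'=2q\,3^{1-k}+N(2/e)^{N/4}$$

of the law of $-\delta\omega^j+\sqrt V\,Z$.

Define the *ideal process* for team $j$ by giving it $b_t^j=-\delta\omega^j+\sqrt{V_t}\,Z_t$ in every round, with fresh independent copies $(V_t,Z_t)$. Define a *hybrid process* that follows the true record before $\tau$ and uses ideal feedback from then on.

Given the complete past, each hybrid transition is within $\eta'$ of the ideal transition. The latter depends only on $\omega^j$ and the team's record. By convexity of total variation, the same bound holds when we condition only on these. The two processes, taken jointly with $\omega^j$, are therefore within total variation $m\eta'$.

Let $E$ be the event that (D.2) holds for team $j$ at some $t\le m$. Apply Lemma 4 to the ideal process, with the decisions and $V_t$ as auxiliary data and with $\beta=8k\delta^2/7$. Inequality (D.2) forces $\langle\bar y_t^j,\omega^j\rangle>\sqrt{k/2}\,\|\bar y_t^j\|$. Hoeffding's inequality thus gives $\mathbb Q(E)\le me^{-k/4}$. The ideal probability of $E$ is at most

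$$e^{k/28}\sqrt m\,e^{-k/8}\le\sqrt m\,e^{-k/12}.$$

If team $j$ triggers $\tau$, then $E$ occurs in its hybrid process, because $\bar y_\tau^j$ depends only on earlier rounds. Consequently

$$\Pr[\tau\le m]\le q\big(m\eta'+\sqrt m\,e^{-k/12}\big)\le\tfrac12 .$$

The last step uses $q\le N\le10^{10}k^6$, $m\le T$, and the fact that $k/\log(2T)$ is large.

**The error.** Put $r=\rho\sqrt N=\min\{D/2,\ \bar R/(56\sqrt m)\}$. Clipping does not increase the distance to $\omega$. So on the event $t<\tau$, which is determined before $x_t$ is drawn,

$$\mathbb E\big[\|x_t-\rho\omega\|^2\ \big|\ \text{past},\omega\big]\ge\rho^2qk/2\ge r^2/4 .$$

Each epoch therefore has expected error at least $mr^2/8$.

Take $m=\min\{T,\lceil(\bar RT/P)^{2/3}\rceil\}$, with $m=T$ if $P=0$. Play $\lfloor T/m\rfloor$ epochs and then repeat the last game. If $m=T$, then $P_T=0$. Otherwise $P_T\le2rT/m\le\bar RT/m^{3/2}\le P$ on every outcome. Finally,

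$$\mathbb E[\mathrm{Err}]\ge Tr^2/16\ge c\min\{D^2T,\ \bar R^2T/m\},$$

and $\bar R^2T/m\ge\max\{\bar R^2,\frac12\bar R^{4/3}T^{1/3}P^{2/3}\}$ because $P\le\bar RT$. ∎
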